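# Optimal Designs and the Resolution Limit of Localized Linear Regression in Networked Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The network Lasso (nLasso) fits a $p$-dimensional linear model at each node of a graph from at most one scalar label per node. Its accuracy rests on a network compatibility condition, which depends on the feature vectors. We ask how well this condition can be met if the features are chosen with full knowledge of the graph and its clusters. On every weighted graph with $n$ nodes, and for $p\ge3\log n$, independent random features are optimal up to a constant factor and an arbitrarily small relative change of $p$. The optimum is described by a multicommodity flow in which each boundary node must reach about $p$ labels. For stripes in a pixel grid, random features are asymptotically exactly optimal. If the edges between stripes have weight $\theta<1$, the critical width for recovery is
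$$(1+o(1))\sqrt{\frac{p\log p}{2\pi}}\int_0^\theta(1-t^2)^{-1/4}\,dt .$$

## I. Introduction

In sensor networks and in imaging, each location often delivers a single linear measurement of an unknown vector. The vectors can be learned only by pooling measurements from similar locations. The nLasso [2] pools them by penalizing total variation (TV) over a similarity graph. Jung and Tran [1] bound its error under a network compatibility condition (NCC).

The NCC of [1] involves the feature vectors. In many measurement systems these can be designed, and a designer could align the features of nearby nodes, make them orthogonal, or adapt them to the clusters. This raises the question of what the best design achieves on a given graph.

For scalar signals [3], and for labels that reveal an entire vector [4], the NCC follows from ordinary network flows. Related cut conditions are used in clustered federated learning [5]. Sufficient sample sizes for TV penalties with node-wise random measurements are given in [6], [7]. Quadratic penalties are analyzed in [8] for partial measurements, and in [9], with exact asymptotics, for more than $p$ samples per node. To our knowledge, no earlier work determines the NCC constant of [1] for $p>1$, or limits what an arbitrary design can achieve beyond counting labels.

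**Contribution.** We bound the NCC constant of *every* design from above by a flow value that does not involve the features. Random designs satisfy a corresponding lower bound (Theorem 2). For stripes in a pixel grid the bounds meet, which gives a sharp threshold for recovery (Theorem 3). On $d$-dimensional lattices, the smallest recoverable cubes contain of the order of $p$, $p\log p$ and $p^{d/2}$ labels for $d=1$, $d=2$ and $d\ge3$, respectively (Corollary 4). The upper bounds come from a matrix version of the subadditivity of electrical capacity (Lemma 5).

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|\cdot\|_{\rm op}$ is the operator norm. Edges carry an arbitrary orientation, and $\nabla_e z=z_v-z_{v'}$ for $e=(v,v')$. The net outflow of a flow $F$ at $v$ is $\operatorname{div}F(v)$, so that $\sum_v z_v\operatorname{div}F(v)=\sum_eF(e)\nabla_ez$. We write $\delta_i$ for the indicator of node $i$. The constants $c,C>0$ may change from line to line.

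## II. Problem Formulation

Consider a connected graph with $n$ nodes, node set $\mathcal V$ and edge weights $A_e>0$. Each node $i$ of a training set $\mathcal M$ of size $m$ has a unit feature vector $x_i\in\mathbb R^p$ and a label $y_i=x_i^T\bar w_i+\zeta_i$, with noise $\zeta_i$. We call $X=(x_i)_{i\in\mathcal M}$ the *design*. In a *random design*, the $x_i$ are independent and uniform on the sphere, as in the synthetic experiment of [1].

The true weights $\bar w_v$ are constant on each cluster of a partition with at least two clusters. The nLasso with parameter $\lambda=1/K$ is
$$\hat w\in\arg\min_w\ K\sum_{i\in\mathcal M}|y_i-x_i^Tw_i|+\|w\|_{\rm TV},\qquad \|w\|_{\rm TV}=\sum_eA_e\|\nabla_ew\|. \tag{1}$$

Let $\partial$ denote the edges between clusters and $\mathcal E^\circ$ the edges within clusters. Let $\mu_v$ be the total weight of the edges of $\partial$ at $v$, and put
$$J(w)=K\sum_{i\in\mathcal M}|x_i^Tw_i|+\sum_{e\in\mathcal E^\circ}A_e\|\nabla_ew\|.$$
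The NCC of [1] requires $J(w)\ge(L/\sqrt p)\sum_{e\in\partial}A_e\|\nabla_ew\|$ for all $w$. The largest admissible value of $L/\sqrt p$ is
$$\kappa(X)=\inf_w\frac{J(w)}{\sum_v\mu_v\|w_v\|}. \tag{2}$$
Indeed, $\sum_\partial A_e\|\nabla_ew\|\le\sum_v\mu_v\|w_v\|$, with equality if $w$ is supported on one cluster. Moreover, the numerator and denominator in (2) are additive over clusters.

If $\kappa>1$, then [1, Thm. 2] gives
$$\|\hat w-\bar w\|_{\rm TV}\le K\Big(1+\frac4{\kappa-1}\Big)\sum_{i\in\mathcal M}|\zeta_i|.$$
Without noise the recovery is exact. The error $\hat w-\bar w$ is then constant, and it vanishes because $\hat w$ must fit all labels and $\kappa>0$.

Conversely, suppose that a unit vector $u$ and a signal $w$ supported on a cluster $\mathcal C$ satisfy
$$J(w)<\sum_v\mu_v\,u^Tw_v. \tag{3}$$
Then $\bar w=u\mathbf 1_{\mathcal C}$ does not solve (1) for its own noiseless labels. The objective at $\bar w-tw$ equals $tJ(w)+\sum_{v\in\mathcal C}\mu_v\|u-tw_v\|$, which has negative slope at $t=0$. If in addition all $x_i^Tw_i$ vanish, this failure occurs for every $\lambda$ and every noise.

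## III. The Best Design on an Arbitrary Graph

The flow criterion of [3], which is invoked in [1], does not carry over to $p\ge2$. Let a cluster be a star with labeled leaves, whose hub is its only boundary node and has $\mu_v=1$. Give one edge a large weight and the others a small total weight $\eta$. For large $K$, a large flow reaches the labels. Now take a vector orthogonal to the feature of the heavy leaf, and place it on that leaf and on the hub. This shows $\kappa\le\eta$ for every design. A useful flow must reach many labels.

**Definition 1.** Let $q\ge1$ be an integer. A *$q$-spread flow of value $\rho$* consists of supplies $b_{vi}\ge0$ and of one flow $F_i$ on $\mathcal E^\circ$ for each $i\in\mathcal M$. They satisfy $\operatorname{div}F_i=b_{\cdot i}-t_i\delta_i$, where $t_i=\sum_vb_{vi}$, and:

1. $\sum_ib_{vi}=\rho\mu_v$ and $b_{vi}\le\rho\mu_v/q$ at each node $v$;
2. $|\sum_iF_i(e)|\le A_e$ and $\sum_iF_i(e)^2\le A_e^2/q$ on each edge $e$;
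3. $t_i\le K/\sqrt q$ at each label $i$.

We denote the largest value by $\rho_q$.

Thus each boundary node splits its supply among at least $q$ labels. An edge can be filled to capacity only if it serves at least $q$ labels. The number $\rho_q$ is the value of a second-order cone program. Path decomposition shows that $\rho_1$ is an ordinary maximum flow value.

**Theorem 2.** *Let $\varepsilon\in(0,1)$. The following holds for every graph, partition, training set and $K>0$.*

*(a) For $q=\lceil(1-\varepsilon)p\rceil$, every design satisfies*
$$\kappa(X)\le24\,\varepsilon^{-3/2}\rho_q .$$
*If the right side is below $1$, then for every design some signal $u\mathbf 1_{\mathcal C}$ is not recovered from noiseless labels.*

*(b) For every integer $q\ge(1+\varepsilon)p$, a random design satisfies*
$$\kappa(X)\ge c_\varepsilon\,\rho_q$$
*with probability at least $1-Cn^2e^{-q}$. Here $c_\varepsilon>0$ depends only on $\varepsilon$, and $C$ is absolute.*

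To compare designs directly, let $\eta>0$, $p\ge3\log n$ and $p'\ge(1+\eta)p$. Choose $\varepsilon$ with $(1-\varepsilon)(1+\eta)=1+\varepsilon$, and apply both parts with $q=\lceil(1-\varepsilon)p'\rceil$. With probability at least $1-C/n$,
$$\kappa(\text{random design in }\mathbb R^p)\ \ge\ c_\eta\max_{X\text{ in }\mathbb R^{p'}}\kappa(X).$$
The random design uses no knowledge of the graph or its clusters.

The probability in (b) has to depend on $n$. For fixed $p\ge2$ and $q$, take many copies of a cluster with $\rho_q>0$. In some copy all features lie close to a hyperplane, so that $\kappa$ is close to zero.

## IV. Pixel Grids

**Stripes.** Split the grid $\mathbb Z_{2r}\times\mathbb Z_\ell$ into two vertical stripes of width $r$ and height $\ell$. Edges within a stripe have weight $1$, and edges between the stripes have weight $\theta$. Every pixel carries one label. Define
$$s_*(z)=\int_0^z(1-t^2)^{-1/4}dt,\qquad \Lambda(s)=s_*^{-1}\big(\min\{s,s_*(1)\}\big),$$
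where $s_*(1)\approx1.198$.

**Theorem 3.** *Fix $\theta,K>0$. Let $p\to\infty$ with $r\le\ell\le e^{\sqrt p}$ and*
$$r\sqrt{\frac{2\pi}{p\log p}}\to s\in(0,\infty).$$

*(a) We have $\limsup\ \sup_X\theta\kappa(X)\le\Lambda(s)$. Suppose that $\theta<1$ and $s<s_*(\theta)$. Then for every design, and for all unit vectors $u$ outside a set of measure $o(1)$, the signal equal to $u$ on one stripe and to $0$ on the other solves (1) for no $\lambda$.*

*(b) For a random design, $\theta\kappa(X)\to\Lambda(s)$ in probability. In particular, suppose that $\theta<1$ and $s>s_*(\theta)$. Then, with probability tending to one, all signals that are constant on each stripe are recovered exactly from noiseless labels.*

The threshold depends neither on $\lambda$ nor on the height. A stripe that is too narrow is missed even if it contains $e^{\sqrt p}$ labels, although $p$ labels would suffice if the partition were known.

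**Cubes.** Tile $\mathbb Z_{2r}^d$ by $2^d$ cubes of side $r\ge2$. Use the same weights $1$ and $\theta$, label all nodes, and let $K=1$. Put $r_1(p)=p$, $r_2(p)=\sqrt{p\log p}$, and $r_d(p)=\sqrt p$ for $d\ge3$.

**Corollary 4.** *For $p\ge2$, every design satisfies $\theta\kappa\le C_d\min\{1,r/r_d(p)\}$. If $r^d\ge C_d\,p$, a random design satisfies $\theta\kappa\ge c_d\min\{1,r/r_d(p)\}$ with probability at least $1-Ce^{-p}$.*

For a fixed small $\theta$, this gives the cluster sizes $p$, $p\log p$ and $p^{d/2}$ announced in Section I. We obtain the exact constant only for stripes. All our negative results concern nLasso, and not arbitrary estimators.

## V. Proof of Theorem 2(a)

The first lemma turns one scalar test function per label into a matrix-valued function that no label detects. It loses no energy, whatever the features are. For $p=1$ it is the subadditivity of capacity (see [10] for electrical networks). Other matrix-valued Dirichlet problems are studied in [11], and the statement is similar in spirit to the quantum union bound [12].

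**Lemma 5.** *Let $U$ be a finite set with conductances $c_e\ge0$ on its pairs, and put $\mathsf D(Z)=\sum_ec_e\|\nabla_eZ\|^2$. Fix $o\in U$, a set $T\subseteq U\setminus\{o\}$ and unit vectors $x_i\in\mathbb R^p$ for $i\in T$. Let $H:U\to\mathbb R^T$ satisfy $H_o=0$ and $H_{ii}=1$. Then there is $P:U\to\mathbb R^{p\times p}$ with*
$$P_o=\mathbf I,\qquad x_i^TP_i=0\ \ (i\in T),\qquad\|P_v\|_{\rm op}\le1,\qquad\mathsf D(P)\le\mathsf D(H).$$

*Proof.* By perturbation and compactness, we may assume that all $c_e$ are positive. We minimize $\mathsf D(w)$ over $w:U\to\mathbb R^p$ with $w_o=b$, and impose the constraints $x_i^Tw_i=0$ one at a time. Initially the minimum is zero.

At a node whose value is not prescribed, a minimizer equals an orthogonal projection of the weighted mean of its neighbors. Hence $\|w_v\|$ is subharmonic there. The final minimizer is linear in $b$, say $w_v=P_vb$, and the maximum principle gives $\|P_v\|_{\rm op}\le1$.

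Consider the step that adds constraint $i$. Let $\Gamma$ be the effective conductance between $i$ and $o$, so that $\Gamma\le\mathsf D(H_{\cdot i})$. Under the earlier constraints, the minimal energy with $w_i=a$ and $w_o=b$ is a quadratic form
$$a^TSa-2a^TBb+b^TS_0b .$$
Setting $b=0$ and dropping the constraints shows that $S\succeq\Gamma\mathbf I$.

Differentiating at $a=0$ gives $Bb=\sum_vc_{iv}w_v$, where $w$ is the minimizer for $(0,b)$. Let $h$ be harmonic off $\{i,o\}$, with $h_i=0$ and $h_o=1$. The maximum principle gives $\|w_v\|\le\|b\|h_v$. Since $\sum_vc_{iv}h_v=\Gamma$, we obtain $\|B\|_{\rm op}\le\Gamma$.

The constraint $x_i^Ta=0$ raises the minimum over $a$ by $(x_i^TS^{-1}Bb)^2/(x_i^TS^{-1}x_i)$. Summed over an orthonormal basis of vectors $b$, the increase is
$$\frac{\|B^TS^{-1}x_i\|^2}{x_i^TS^{-1}x_i}\le\Gamma^2\,\frac{x_i^TS^{-2}x_i}{x_i^TS^{-1}x_i}\le\Gamma .$$
Summing over $i$ gives $\mathsf D(P)\le\sum_i\mathsf D(H_{\cdot i})=\mathsf D(H)$. ∎

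The test functions are supplied by duality. For $f:\mathcal V\to[0,\infty)$ and $e=(v,v')$, we write $f_e=\min\{f_v,f_{v'}\}$.

**Lemma 6.** *Let $m\ge q$ and $\rho>\rho_q$. There are $f\ge0$ with $\sum_v\mu_vf_v=1$, and $H:\mathcal V\to[0,1]^{\mathcal M}$ with at most $q-1$ nonzero entries in each $H_v$, such that*
$$\sum_{e\in\mathcal E^\circ}A_e|\nabla_ef|<\rho,\qquad\sum_{e\in\mathcal E^\circ}A_ef_e\|\nabla_eH\|+K\sum_{i\in\mathcal M}f_i(1-H_{ii})<3\sqrt q\,\rho . \tag{4}$$

*Proof.* Treat the $t_i\ge0$ as free variables. The triples $(b,F,t)$ that satisfy conditions 1–3 with value $\rho$ form a nonempty compact convex set. Its image under $(b,F,t)\mapsto(b_{\cdot i}-t_i\delta_i-\operatorname{div}F_i)_i$ misses zero. Strict separation gives $\psi:\mathcal V\to\mathbb R^{\mathcal M}$ with
$$\rho\sum_v\mu_v\sigma(\psi_v)>\sum_{e\in\mathcal E^\circ}A_eN(\nabla_e\psi)+\frac K{\sqrt q}\sum_i(\psi_{ii})_+ . \tag{5}$$
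Here $\sigma(z)$ is the mean of the $q$ smallest entries of $z$, and
$$N(z)=\max\Big\{a^Tz:\ \Big|\sum_ia_i\Big|\le1,\ \|a\|\le q^{-1/2}\Big\}.$$
Every $a$ with at most $q$ nonzero entries and $\|a\|\le q^{-1/2}$ is admissible in this maximum. Hence $|\sigma(z)-\sigma(z')|\le N(z-z')$, and any $q$ entries of $z$ have Euclidean norm at most $\sqrt q\,N(z)$.

Put $f_v=\sigma(\psi_v)_+$ and scale $\psi$ so that $\sum_v\mu_vf_v=1$. Then $|\nabla_ef|\le N(\nabla_e\psi)$. Let $[\cdot]$ denote clipping to $[0,1]$. Set $H_{vi}=1-[\psi_{vi}/f_v]$ if $f_v>0$, and $H_v=0$ otherwise. Fewer than $q$ entries of $\psi_v$ lie strictly below $\sigma(\psi_v)$, which gives the sparsity. Also, $f_i(1-H_{ii})\le(\psi_{ii})_+$.

For $0<\alpha\le1$ we have $0\le[z]-[\alpha z]\le1-\alpha$. It follows that $f_e|\nabla_eH_{\cdot i}|\le|\nabla_e\psi_{\cdot i}|+|\nabla_ef|$. As $\nabla_eH$ has at most $2q$ nonzero entries, $f_e\|\nabla_eH\|\le2\sqrt{2q}\,N(\nabla_e\psi)$. Now (5) yields (4). ∎

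**Lemma 7.** *Let $f\ge0$ and $H:\mathcal V\to[0,1]^{\mathcal M}$ satisfy $\sum_v\mu_vf_v=1$ and (4), with $q\le p$. Assume that $\|H_v\|^2\le(1-\varepsilon)p$ for all $v$. For every design there are matrices $W_v$ such that, for $u$ uniform on the sphere and $w_v=W_vu$,*
$$\mathbb E\,J(w)\le6\rho/\sqrt\varepsilon,\qquad\mathbb E\sum_v\mu_v\,u^Tw_v\ge\varepsilon/4 .$$

*Proof.* Attach a pendant node $i^*$ to each label $i$. Let $H_{i^*}$ be $H_i$ with its $i$th entry replaced by $1$. Put $a_e=Kf_i$ on this pendant edge, and $a_e=A_ef_e$ on $\mathcal E^\circ$. With $\tau=3\sqrt q\rho$, (4) allows us to choose $d_e>\|\nabla_eH\|$ such that $\sum_ea_ed_e\le\tau$.

Use the conductances $c_e=\varepsilon p\,a_e/(2\tau d_e)$. Join each $v\in\mathcal V$ to a new node $o$ with conductance $\mu_vf_v$, and set $H_o=0$. Then
$$\mathsf D(H)\le\varepsilon p/2+(1-\varepsilon)p=(1-\varepsilon/2)p .$$
Apply Lemma 5 with the feature $x_i$ placed at $i^*$, and set $W_v=f_vP_v$.

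By Cauchy–Schwarz and $\mathsf D(P)\le p$, we have $\sum_ea_e\|\nabla_eP\|\le\tau\sqrt{2/\varepsilon}$. Moreover,
$$\|\nabla_ew\|\le|\nabla_ef|+f_e\|(\nabla_eP)u\|,\qquad|x_i^Tw_i|\le f_i\|(P_i-P_{i^*})u\|.$$
Since $\mathbb E\|Zu\|\le\|Z\|/\sqrt p$ for every matrix $Z$, we get $\mathbb EJ(w)\le\rho+3\rho\sqrt{2/\varepsilon}\le6\rho/\sqrt\varepsilon$.

Let $\bar P=\sum_v\mu_vf_vP_v$. Convexity gives $\|\mathbf I-\bar P\|^2\le\mathsf D(P)\le(1-\varepsilon/2)p$. Therefore
$$\mathbb E\sum_v\mu_vu^Tw_v=\operatorname{tr}\bar P/p\ge1-\sqrt{1-\varepsilon/2}\ge\varepsilon/4 .\qquad∎$$

We can now prove Theorem 2(a). If $m<q$, then $m<p$. A constant signal orthogonal to all features then gives $\kappa=0$, and its restriction to a cluster satisfies (3).

Otherwise, Lemmas 6 and 7 apply to every $\rho>\rho_q$, because $q-1\le(1-\varepsilon)p$. By (2), they give $\kappa\le24\varepsilon^{-3/2}\rho$. If this bound is below $1$, then (3) holds for some $u$. By additivity, it also holds for the restriction of $w$ to some cluster. ∎

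## VI. Proof of Theorem 2(b)

Put $g_i=\sqrt p\,x_i$. For $T\subseteq\mathcal M$, let $G_T$ be the matrix with rows $g_i^T$, $i\in T$. By [13, Thms. 5.39 and 5.58],
$$\|G_T\|_{\rm op}\le\sqrt p+C\sqrt{|T|}+t\quad\text{with probability at least }1-2e^{-ct^2}. \tag{6}$$

We work with disjoint *cells* of $k$ labels, with matrices $G_j\in\mathbb R^{k\times p}$. This section uses $k=1$, and Section VII uses large $k$. For $z\in\mathbb R^k$ and $w\in\mathbb R^p$, define
$$\chi(z)=\int_0^{\|z\|}\min\{t,1,(\sqrt k+1-t)_+\}\,dt,\qquad\phi_j(w)=\|w\|\,\chi\big(G_jw/\|w\|\big),$$
with $\phi_j(0)=0$. Then $0\le\phi_j(w)\le\|G_jw\|$ and $\chi\le\sqrt k$. The gradient $\chi'$ is Lipschitz, is compactly supported, and has norm at most $1$. At a unit vector $u$, the gradient of $\phi_j$ is
$$\phi_j'(u)=\chi(G_ju)\,u+(\mathbf I-uu^T)\,G_j^T\chi'(G_ju). \tag{7}$$
By symmetry, $\mathbb E\phi_j'(u)=\beta u$, where $\beta=\mathbb E\chi(G_ju)$. The variable $\|G_ju\|^2$ has mean $k$ and variance at most $2k$, and $\chi(z)\ge\min\{\|z\|,\sqrt k\}-\frac12$. Hence $\beta\ge\sqrt k-2$.

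**Lemma 8.** *For fixed coefficients $a_j$ and $q\ge p$, with probability at least $1-Ce^{-q}$,*
$$\sup_{\|u\|=1}\Big\|\sum_ja_j\big(\phi_j'(u)-\beta u\big)\Big\|\le C_k\big(\sqrt q\,\|a\|+q\|a\|_\infty\big).$$
*The same bound then holds for $|\sum_ja_j(\phi_j(u)-\beta)|$.*

*Proof.* For unit vectors $u$ and $y$, (7) gives
$$y^T\phi_j'(u)=(G_jy)^T\chi'(G_ju)+(y^Tu)\big(\chi(G_ju)-(G_ju)^T\chi'(G_ju)\big).$$
Both $\chi'(z)$ and $\chi(z)-z^T\chi'(z)$ are bounded and Lipschitz, and $G_jz$ has subgaussian norm at most $C_k\|z\|$. So these variables, which are independent over $j$, have subexponential norm at most $C_k$. Their increments have subexponential norm at most $C_k(\|u-u'\|+\|y-y'\|)$.

Take $2^{-l}$-nets of the pairs $(u,y)$, with at most $e^{C(l+1)p}$ points. Apply Bernstein's inequality [13, Prop. 5.16] to the points of the first net and to the links between consecutive nets. Outside an event of probability $Ce^{-(l+1)q}$, all centered sums at level $l$ are at most $C_k2^{-l}(l+1)(\sqrt q\|a\|+q\|a\|_\infty)$. Summing over $l$ proves the first claim. The second follows from $u^T\phi_j'(u)=\phi_j(u)$. ∎

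Now let $k=1$. We may assume $\rho=\rho_q>0$. Fix a $q$-spread flow of this value, and put $\Phi_e=\sum_iF_i(e)\phi_i$. Summation by parts gives, for every signal $w$,
$$\sum_v\sum_ib_{vi}\phi_i(w_v)=\sum_it_i\phi_i(w_i)+\sum_{e=(v,v')}\big(\Phi_e(w_v)-\Phi_e(w_{v'})\big). \tag{8}$$
We bound the three terms separately.

*Labels.* Condition 3 gives $t_i\phi_i(w_i)\le t_i\sqrt p\,|x_i^Tw_i|\le K|x_i^Tw_i|$.

*Edges.* Since $\Phi_e$ is positively homogeneous, its Lipschitz constant is $\sup_{\|u\|=1}\|\Phi_e'(u)\|$. Let $a_i=F_i(e)$, and let $T$ index the $q$ largest $|a_i|$. By (6) and (7),
$$\Big\|\sum_{i\in T}a_i(\phi_i'(u)-\beta u)\Big\|\le(\|G_T\|_{\rm op}+\sqrt q)\|a\|\le C\sqrt q\,\|a\| .$$
The other coefficients are at most $\|a\|/\sqrt q$ in modulus, so Lemma 8 gives the same bound for them. By condition 2, $\Phi_e$ is $CA_e$-Lipschitz with probability at least $1-Ce^{-q}$.

*Nodes.* We use the standard net argument for Kashin's theorem [14]. For $|T|=q$, put $h(u)=q^{-1}\sum_{i\in T}\min\{|g_i^Tu|,1\}$. By (6), $h$ is $C_0$-Lipschitz with probability at least $1-2e^{-q}$.

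Suppose that this holds, and that $h(u)\le t<\varepsilon/8$ for some unit $u$. Then $h\le2t$ at some point of a fixed net of size at most $(3C_0/t)^p$. At that point, at least $(1-\varepsilon/4)q$ of the numbers $|g_i^Tu|$ are at most $8t/\varepsilon$. As $\mathbb P(|g_i^Tu|\le z)\le Cz$, this event has probability at most
$$(3C_0/t)^p\,2^q\,(Ct/\varepsilon)^{(1-\varepsilon/4)q}.$$
Since $p\le q/(1+\varepsilon)$ and $1/(1+\varepsilon)<1-\varepsilon/4$, this is at most $e^{-q}$ for a suitable $t=t_\varepsilon$. Outside these events, $\chi(z)\ge\frac12\min\{|z|,1\}^2$ gives $q^{-1}\sum_{i\in T}\phi_i(u)\ge t_\varepsilon^2/2$ for all unit $u$.

If $\mu_v>0$, condition 1 and Carathéodory's theorem express $b_{v\cdot}/(\rho\mu_v)$ as a convex combination of at most $m$ uniform distributions on $q$-sets. We take a union bound over these at most $nm$ sets and over the edges. With probability at least $1-Cn^2e^{-q}$, (8) yields
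$$\tfrac12t_\varepsilon^2\,\rho\sum_v\mu_v\|w_v\|\le CJ(w)\quad\text{for all }w.\qquad∎$$

## VII. Proof of Theorem 3

By (2), it suffices to treat one stripe. Let $\mathcal B$ be its two outer columns, so that $\mu=\theta\mathbf 1_{\mathcal B}$. We assign the abscissa $y_v=(j-\frac12)/r-\frac12$ to the nodes of column $j\in\{1,\dots,r\}$. The abscissa of the midpoint of an edge $e$ is $y_e$.

For $0<s<s_*(1)$, define the following functions on $[-\frac12,\frac12]$, with $s_*$ extended as an odd function:
$$\xi(y)=s_*^{-1}(2sy),\qquad\gamma=\sqrt{1-\xi^2},\qquad f=\gamma^{-1/2}.$$
They are smooth, $\gamma$ is bounded away from zero, and
$$\xi(\tfrac12)=\Lambda(s),\qquad\xi'=2s\sqrt\gamma,\qquad f'=s\xi\gamma^{-2},\qquad(\xi f)'=s(1+\gamma^{-2}). \tag{9}$$
In particular, $Y=\int(1+\gamma^{-2})\,dy$ satisfies $sY=2\Lambda(s)f(\frac12)$.

We also use the norms $|z|_\gamma=(z_1^2/\gamma+\gamma z_2^2)^{1/2}$ on $\mathbb R^2$. Each becomes Euclidean under an area-preserving linear map. Below, the upper sign in $\pm$ refers to horizontal edges and the lower sign to vertical ones.

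### A. Arbitrary designs

If $s\ge s_*(1)$, take $\lfloor\sqrt p\rfloor$ consecutive nodes of an outer column, and place on them a unit vector orthogonal to their features. This gives $\theta\kappa\le1+2/\lfloor\sqrt p\rfloor$, as required.

Now let $s<s_*(1)$, and write $f_v=f(y_v)$. Put $\omega_e=\gamma(y_e)^2$ on horizontal edges and $\omega_e=1$ on vertical edges. For $e=(v,v')$, use the conductance
$$c_e=\omega_ef_vf_{v'}=\gamma(y_e)^{\pm1}+O(1/r).$$
Let $\nu_v=1$ on $\mathcal B$ and $\nu_v=1/r$ elsewhere, so that $\sum_v\nu_v\le3\ell$. Join each $v$ to a new node $o$ with conductance $\nu_v(\log p)/r$. With $R=\sqrt p/\log p$, define $H_o=0$ and
$$H_{vi}=\Big(1-\frac{\log(1+|v-i|_{\gamma(y_i)})}{\log R}\Big)_+ .$$

The support of $H_{\cdot i}$ has radius $O(R)=o(r)$, so $\gamma$ varies by $o(1)$ on it. Comparison with the integral in polar coordinates bounds the energy of $H_{\cdot i}$ on the grid edges by
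$$\frac{2\pi+o(1)}{\log R}=\frac{4\pi+o(1)}{\log p},$$
uniformly in $i$. The edges to $o$ contribute $O(\ell R^2(\log p)/r)=o(p\ell/r)$ to $\mathsf D(H)$. Since there are $r\ell$ labels, Lemma 5 gives, for every design, a function $P$ with
$$\mathsf D(P)\le(2s^2+o(1))\,p\ell/r . \tag{10}$$
Put $\Delta_v=\|\mathbf I-P_v\|/\sqrt p$. The edges to $o$ in (10) give $\sum_v\nu_v\Delta_v^2=O(\ell/\log p)$. Hence $\sum_v\nu_v\Delta_v=o(\ell)$.

Let $W_v=f_vP_v$ and $\eta_v=1-\|P_v\|^2/p\in[0,2\Delta_v]$. Expanding the square gives
$$\frac{\|\nabla_eW\|^2}p=f_vf_{v'}\frac{\|\nabla_eP\|^2}p+(\nabla_ef)^2-\nabla_ef\,\nabla_e(f\eta).$$
We multiply by $\omega_e$ and sum over the edges of the stripe.

- The first term contributes at most $(2s^2+o(1))\ell/r$, by (10).
- The second contributes $(s^2\int(\gamma^{-2}-1)\,dy+o(1))\ell/r$, by (9).
- The third contributes $o(\ell/r)$. This follows by summation by parts, since $|\operatorname{div}(\omega\nabla f)(v)|\le C\nu_v/r$.

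Thus the matrix $\Sigma=\sum_e\omega_e(\nabla_eW)^T\nabla_eW$ satisfies $\operatorname{tr}\Sigma/p\le(s^2Y+o(1))\ell/r$.

Let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalues at most $\sqrt p\,\ell/r$. Its kernel has dimension $O(\sqrt p)$. Set $w_v=W_v\Pi u$, so that $x_i^Tw_i=0$ for all $i$. Since $\sum_e1/\omega_e=(Y+o(1))r\ell$, Cauchy–Schwarz gives
$$J(w)^2\le(Y+o(1))\,r\ell\;u^T\Pi\Sigma\Pi u .$$

For $u$ uniform on the sphere, $u^TZu$ has mean $\operatorname{tr}Z/p$ and variance at most $2\|Z\|^2/p^2$. We apply this to two matrices. The first is $\Pi\Sigma\Pi$, whose squared norm is $O(p^{3/2}\ell^2/r^2)$. The second is $\sum_v\mu_vW_v\Pi$. It has operator norm $O(\ell)$, and its trace is $(2\theta f(\frac12)+o(1))\ell p$ because $\sum_{\mathcal B}\Delta_v=o(\ell)$. By Chebyshev's inequality, outside a set of $u$ of measure $o(1)$,
$$J(w)\le\big(2\Lambda(s)f(\tfrac12)+o(1)\big)\ell,\qquad\sum_v\mu_vu^Tw_v=\big(2\theta f(\tfrac12)+o(1)\big)\ell .$$
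All error terms are uniform in the design. Together with (2) and (3), this proves part (a). ∎

### B. Random designs

Fix $0<s_0<\min\{s,s_*(1)\}$, and define $\xi$ and $\gamma$ with $s_0$ in place of $s$. Fix a square number $k$ with $s_0\sqrt k\le s(\sqrt k-2)$, so that $s_0\sqrt k\le s\beta$. Constants may now depend on $k$, $s$ and $s_0$. Put
$$R=\sqrt p\,(\log p)^{1/4},\qquad R_0=\sqrt p/\log p ,$$
and note that $R=o(r)$.

*The flows.* Tile the stripe by cells of $\sqrt k\times\sqrt k$ pixels, leaving fewer than $\sqrt k$ rows and columns uncovered. Keep the cells at distance at least $C_1R$ from $\mathcal B$, where $C_1$ is large. Choose a node $z_j$ in cell $j$, and let $\gamma_j=\gamma(y_{z_j})$. The planar field
$$V_j(z)=-\frac z{2\pi}\big(|z|_{\gamma_j}^{-2}-R^{-2}\big)_+$$
has a unit sink at the origin and a uniform unit source on the ellipse $|z|_{\gamma_j}<R$, which has area $\pi R^2$.

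Center this field at $z_j$. Let $\Theta_j(e)$ be its flux through the unit segment dual to $e$. Then $\operatorname{div}\Theta_j=\alpha_j-\delta_{z_j}$, where $\alpha_j(v)$ is the fraction of the ellipse covered by the pixel at $v$. At distance $d$ from $z_j$, the flux is $O((1+d)^{-1})$. For $d\ge1$, it differs from the corresponding component of the field by $O(d^{-2})$.

Over $1<|z|_{\gamma_j}<R$, the squared horizontal and vertical components of $V_j$ have integrals at most $\gamma_j^{\pm1}(\log R)/(4\pi)$. The cells are disjoint and have area $k$, and $\gamma_j=\gamma(y_e)+o(1)$ whenever $\Theta_j(e)\ne0$. Therefore
$$\sum_j\Theta_j(e)^2\le\big(\gamma(y_e)^{\pm1}+o(1)\big)\frac{\log p}{8\pi k}.$$
Put $t_j=2s_0k\sqrt{\gamma_j}/(\beta r)$ and $a_j(e)=t_j\Theta_j(e)$. The choice of $k$ gives
$$p\,\|a(e)\|^2\le\gamma(y_e)^{1\pm1}+o(1),\qquad\|a(e)\|_1=O(R/r)=o(1). \tag{11}$$

We also use a scalar flow. Orient horizontal edges from right to left and put $\xi_e=\xi(y_e)$ on them. Put $\xi_e=0$ on vertical edges. By (9),
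$$\operatorname{div}\xi(v)=\Lambda(s_0)\mathbf 1_{\mathcal B}(v)-\big(2s_0\sqrt{\gamma(y_v)}+o(1)\big)/r. \tag{12}$$

Define $\Phi_e(w)=\xi_e\|w\|+\sum_ja_j(e)\phi_j(w)$. As in (8),
$$\sum_v\Big(\operatorname{div}\xi(v)\|w_v\|+\sum_jt_j\alpha_j(v)\phi_j(w_v)\Big)=\sum_jt_j\phi_j(w_{z_j})+\sum_{e=(v,v')}\big(\Phi_e(w_v)-\Phi_e(w_{v'})\big). \tag{13}$$

*Labels.* We have
$$\phi_j(w_{z_j})\le\sqrt p\sum_{i\in\text{cell }j}\big(|x_i^Tw_i|+\|w_i-w_{z_j}\|\big),\qquad t_j\sqrt p=O(1/\sqrt{\log p}).$$
Each difference $w_i-w_{z_j}$ telescopes along a path inside the cell. So the first sum on the right of (13) is at most $o(1)J(w)$.

*Edges.* By (7) and (11), the component of $\Phi_e'(u)$ along $u$ is $\xi_e+o(1)$. The orthogonal component has norm at most $\|\sum_ja_j(e)G_j^T\chi'(G_ju)\|$. We split this sum in two.

- The cells within distance $R_0$ of $e$ contain $O(R_0^2)$ labels. By (6) with $t=R_0$, they contribute at most $(1+o(1))\sqrt p\,\|a(e)\|$.
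- The other cells with $a_j(e)\neq0$ contain $O(R^2)$ labels, and their coefficients have norm $O(\sqrt{\log(R/R_0)}/r)$. By (6), they contribute $O(R\sqrt{\log\log p}/r)=o(1)$.

These bounds fail with probability at most $Ce^{-cR_0^2}$ per edge, and there are at most $2re^{\sqrt p}$ edges. So, with probability tending to one, for all $e$ and all unit $u$,
$$\|\Phi_e'(u)\|^2\le\xi_e^2+\gamma(y_e)^{1\pm1}+o(1)=1+o(1).$$
Thus the right side of (13) is at most $(1+o(1))J(w)$.

*Nodes.* Let $v$ have distance at least $3C_1R$ from $\mathcal B$. Counting the cells in an ellipse around $v$ gives
$$\beta\sum_jt_j\alpha_j(v)=\big(2s_0\sqrt{\gamma(y_v)}+o(1)\big)/r .$$
There are $O(R^2)$ nonzero coefficients $t_j\alpha_j(v)$, each of size $O(1/(rR^2))$. Apply Lemma 8 with $q=p$. With probability tending to one, replacing $\beta$ by $\phi_j(u)$ changes this sum by $O((\sqrt p/R+p/R^2)/r)=o(1/r)$, for all such $v$ and all unit $u$. At the remaining nodes we use only $\phi_j\ge0$.

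By (12), the left side of (13) is therefore at least
$$\Lambda(s_0)\sum_{v\in\mathcal B}\|w_v\|-\sum_v\epsilon_v\|w_v\|.$$
Here $\epsilon_v\ge0$ is $O(1/r)$ within distance $3C_1R$ of $\mathcal B$, and $o(1/r)$ elsewhere. So the $\epsilon_v$ sum to $o(1)$ along each row. Each $\|w_v\|$ is at most the norm of $w$ at an end of its row plus the variation of $w$ along that row. Hence the last sum is at most $o(1)(\sum_{\mathcal B}\|w_v\|+J(w))$.

We conclude that $\theta\kappa\ge\Lambda(s_0)-o(1)$ with probability tending to one. Letting $s_0$ increase to $\min\{s,s_*(1)\}$ and using part (a) proves part (b). ∎

## VIII. Proof of Corollary 4

*Upper bound.* A vector placed at one corner of a cube, orthogonal to the feature there, gives $\theta\kappa\le1$. If a cube has fewer than $p$ nodes, then $\kappa=0$. This settles $d=1$.

For $d\ge2$, let $f=1/(2d\theta r^{d-1})$ on one cube and $f=0$ elsewhere. Put $H_{vi}=\Psi(v-i)$ for $v,i$ in this cube, and $H_{vi}=0$ otherwise. For $d\ge3$, take $\Psi=\delta_0$. For $d=2$, take a logarithmic cutoff as in Section VII-A, supported on at most $p/2$ points. Then $\|\nabla_eH\|^2$ is $O(1)$ and $O(1/\log p)$, respectively. So (4) holds with $q=p$ and $\rho=C_dr/(\theta r_d(p))$. Lemma 7 with $\varepsilon=\frac12$ gives the claim.

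*Lower bound.* Let $q=2p+\lceil2\log n\rceil$, where $n=(2r)^d$. For large $C_d$, the assumption implies $r^d\ge2q$. Given $\rho>\rho_q$, take $f$ and $H$ from Lemma 6 and put $h_v=f_vH_v$. Since $\|\nabla_eh\|\le f_e\|\nabla_eH\|+\sqrt q|\nabla_ef|$, (4) gives
$$\sum_{e\in\mathcal E^\circ}\|\nabla_eh\|+\sum_i(f_i-h_{ii})\le4\sqrt q\,\rho .$$

Partition the cubes into boxes $B$ with sides between $b=\lceil(2q)^{1/d}\rceil$ and $2b$. Let $L$ be the Laplacian of a box, and put $\theta_e=L^+(\delta_v-\delta_{v'})$ for its edges $e=(v,v')$. The quantity $\tau=\max_e\|\theta_e\|$ is the inverse scaling factor of [15]. The cosine eigenbasis of $L$, with eigenvalues $\lambda_j\ge c\|j\|^2/b^2$, gives
$$\tau^2\le\frac{2^d}{|B|}\sum_{j\ne0}\lambda_j^{-1}.$$
This is $O(b)$, $O(\log b)$ and $O(1)$ for $d=1$, $d=2$ and $d\ge3$, respectively.

For $i\in B$, we have $h_{ii}-|B|^{-1}\sum_{v\in B}h_{vi}=\sum_{e\subset B}\theta_e(i)\nabla_eh_{\cdot i}$. We sum over $i\in B$, and use $\sum_ih_{vi}\le qf_v$ and $|B|\ge2q$. This gives
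$$\tfrac12\sum_{i\in B}f_i\le\sum_{i\in B}(f_i-h_{ii})+\tau\sum_{e\subset B}\|\nabla_eh\| .$$
Summing over the boxes yields $\sum_vf_v\le C\,r_d(q)\rho$.

On each lattice line of a cube, an end value of $f$ is at most the mean plus the variation. Therefore
$$1=\sum_v\mu_vf_v\le C\theta\Big(\frac1r\sum_vf_v+\sum_{e\in\mathcal E^\circ}|\nabla_ef|\Big)\le C\theta\rho\Big(\frac{r_d(q)}r+1\Big).$$
Hence $\theta\rho_q\ge c\min\{1,r/r_d(q)\}$. If $\log n\le p$, then $q\le5p$. Otherwise $q=O(\log r)$, and so $r_d(q)=O(r)$. In both cases we may replace $r_d(q)$ by $r_d(p)$, at the cost of a constant. Theorem 2(b) with $\varepsilon=\frac12$ completes the proof. ∎
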